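# SR1 Without Correction: Descent on a Krylov Plane and the Schatten Norms That Allow It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explicit rates known for Greedy SR1 methods rely on a correction that enlarges the approximation matrix. We ask whether a better update direction can replace this correction. For every symmetric error matrix $R$ and every unit vector $v$ with $Rv\ne0$, three matrix-vector products yield a direction in $\operatorname{span}\{v,Rv\}$ along which the exact SR1 update lowers $\|R\|_F^2$ by at least $\|Rv\|^2$. This bound is sharp. We then show that the choice of norm is essential. For $1\le p\le\infty$, a Krylov space of order $m$ always contains an SR1 direction that does not increase the Schatten $p$-norm if and only if $m\ge2$ and $p\in\{2,4,\dots,2m-2,\infty\}$. A deterministic rule for finding such a direction, in any space, needs exactly $p+1$ products when $p$ is an even integer. For every other finite $p$, including the trace norm, no number of products independent of the dimension suffices. As an application, we give an uncorrected SR1 Trust Region method with exact subproblem solutions. On strongly convex functions with Lipschitz gradient and Hessian, it converges globally with explicit superlinear and doubly exponential bounds.

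**Keywords:** SR1 method; indefinite error matrix; Krylov space; Schatten norm; Trust Region method.

## 1. Introduction

### 1.1. Background

We study Quasi-Newton methods for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is smooth and strongly convex. The SR1 update moves an approximation matrix $B$ toward a target matrix $G$, usually a Hessian, along a direction $s$:

$$SR1(G,B,s)=B-\frac{(B-G)ss^{\mathrm T}(B-G)}{s^{\mathrm T}(B-G)s}. \tag{2}$$

The new matrix agrees with $G$ on $s$, and the rank of the error $R=B-G$ drops by one. However, if $R$ is indefinite, the denominator can be tiny and the error can grow without bound. The classical analyses [1,2] assume that this denominator is safely nonzero.

Rodomanov and Nesterov [3] obtained explicit local rates by choosing $s$ greedily and maintaining

$$B\succeq G. \tag{3}$$

They enforce (3) with a correction, which multiplies $B$ by a factor larger than one before each update. With this correction, Lin, Ye and Zhang [4] proved a local rate of the form $(1-1/n)^{k(k-1)/2}$ for Greedy SR1, and Liu, Chen and Luo [5] extended it to block updates. These three papers measure the error by a trace. The explicit rates in [6,7] for SR1 with secant directions use a correction or a regularization.

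Xia and Wu [8] measure the error in the Frobenius norm instead. They take the coordinate vector that maximizes

$$\frac{\|Rs\|^2}{s^{\mathrm T}Rs}, \tag{4}$$

a quotient also considered in [4], and prove under (3) that $\|R\|_F$ contracts by the factor $\sqrt{1-1/n}$. Their descent argument uses (3) only through the scalar inequality

$$(s^{\mathrm T}Rs)(s^{\mathrm T}R^3s)\ge(s^{\mathrm T}R^2s)^2, \tag{5}$$

which is condition (18) in [8]. Their algorithm therefore increases the correction until (5) holds. They report that (5) usually holds in experiments, although (3) usually fails without correction.

This suggests keeping $B$ fixed and changing $s$. *Can (5), and the factor $\sqrt{1-1/n}$, always be obtained from a cheaply computed direction? If so, does this depend on using the Frobenius norm?* The test alone does not give the factor. For $R=\operatorname{diag}(\epsilon,-1)$ with small $\epsilon>0$, the rule (4) picks $e_1$, which passes (5) but removes only $\epsilon^2$ from $\|R\|_F^2$.

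The usual remedies for indefiniteness change the update. Broyden's update and the PSB update lower the Frobenius error without any sign condition [9], and Ji and Dai [10] used this for a greedy PSB method without correction. The first of these updates is not symmetric, and the second has rank two. Symmetric indefinite elimination likewise resorts to $2\times2$ pivots [11]. One can keep (2) by taking an eigenvector of $R$ as $s$, but this requires solving an eigenvalue problem. In a related approach, the recent paper [12] uses extreme eigenpairs in BFGS and obtains global superlinear and doubly exponential convergence.

### 1.2. Contributions

We answer both questions.

1. For any symmetric $R$ and any unit $v$ with $Rv\ne0$, the plane $\operatorname{span}\{v,Rv\}$ contains a direction that passes (5). It also contains an explicit direction that lowers $\|R\|_F^2$ by at least $\|Rv\|^2$ and has a controlled denominator (Theorem 2.1). The factor of [8] therefore holds without (3) (Theorem 2.2).
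2. We determine, for each order of Krylov space, all Schatten norms in which a nonincreasing SR1 step always exists (Theorem 2.3). For each finite $p$ we also determine the exact number of products needed by a deterministic rule (Theorem 2.4). The Frobenius norm needs three, while no bounded number suffices for the trace norm.
3. We place the new update in a Trust Region method and prove explicit global rates under the assumptions (14) below (Theorems 3.1 and 3.2). The method accepts any symmetric initial matrix and uses no problem constants.

To our knowledge, the results in the first two items have no earlier counterpart for indefinite errors. The proofs use classical tools: harmonic Ritz vectors [13], Gauss and Gauss–Radau quadrature [14], and Nemirovsky's rotation argument [15].

### 1.3. Notations

All matrices are real. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_{(p)}$ for the Schatten $p$-norm, that is, the $\ell_p$ norm of the singular values. Thus $\|\cdot\|_{(1)}$ is the trace norm, $\|\cdot\|_{(2)}=\|\cdot\|_F$, and $\|\cdot\|_{(\infty)}=\|\cdot\|$. The coordinate vectors are $e_i$. For a symmetric matrix $R$, put $|R|=(R^2)^{1/2}$ and

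$$\mathcal K_m(R,v)=\operatorname{span}\{v,Rv,\dots,R^{m-1}v\},\qquad M_j(s)=s^{\mathrm T}R^js .$$

A direction $s$ is *admissible* if $M_1(s)\ne0$. In that case the error after the update (2) is

$$R_s=R-\frac{Rss^{\mathrm T}R}{M_1(s)} .$$

## 2. Descent of indefinite matrix differences

We begin with the Frobenius norm. Expanding the square gives

$$D(s):=\|R\|_F^2-\|R_s\|_F^2=2\,\frac{M_3(s)}{M_1(s)}-\Big(\frac{M_2(s)}{M_1(s)}\Big)^2. \tag{6}$$

Fix a unit vector $v$, called the *seed*, with $\sigma:=\|Rv\|>0$. The three products $Rv,R^2v,R^3v$ determine the numbers $a_j=v^{\mathrm T}R^jv$ for $j\le5$. Note that $a_2=\sigma^2$. We define a direction $\hat s=\hat s(R,v)$ in two cases.

If $a_1a_3\ge a_2^2$, that is, if the seed passes (5), we take $\hat s=v$.

Suppose that $a_1a_3<a_2^2$. Then the matrix $\begin{pmatrix}a_1&a_2\\a_2&a_3\end{pmatrix}$ is nonsingular. A linear relation between $Rv$ and $R^2v$ would give a null vector of this matrix, so these two vectors are independent and $a_2a_4>a_3^2$. Hence the polynomial

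$$Q(x)=x^2+\frac{a_1a_4-a_2a_3}{a_2^2-a_1a_3}\,x-\frac{a_2a_4-a_3^2}{a_2^2-a_1a_3} \tag{7}$$

has roots $\theta_+>0>\theta_-$. Put

$$s_\pm=(R-\theta_\mp I)v,\qquad J_\pm=|M_1(s_\pm)|\,\big(D(s_\pm)-\sigma^2\big). \tag{8}$$

We take as $\hat s$ the vector $s_\pm$ with the larger $J_\pm$, breaking ties arbitrarily. The proof below shows that both vectors are admissible. They are the stationary points of the greedy quotient (4) on the plane, also known as harmonic Ritz vectors. Neither this choice nor the update itself needs any further product.

**Theorem 2.1:** *Let $R$ be symmetric, let $\|v\|=1$, and let $\sigma=\|Rv\|>0$. Then $\mathcal K_2(R,v)$ contains an admissible direction that satisfies (5). Moreover, $\hat s$ is admissible and*

$$\|R_{\hat s}\|_F^2\le\|R\|_F^2-\sigma^2,\qquad \frac{|\hat s^{\mathrm T}R\hat s|}{\|\hat s\|^2}\ge\frac{\sigma^3}{4\|R\|^2}. \tag{9}$$

**Proof:** Suppose first that $a_1a_3\ge a_2^2$. Then $a_1\ne0$. Since $a_1^2\le a_2$, formula (6) gives $D(v)\ge a_2^2/a_1^2\ge\sigma^2$. Since $|a_3|\le\|R\|a_2$, we also have $|a_1|\ge\sigma^2/\|R\|\ge\sigma^3/\|R\|^2$.

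Now suppose that $a_1a_3<a_2^2$. Substitution in (7) shows that

$$v^{\mathrm T}RQ(R)v=v^{\mathrm T}R^2Q(R)v=0.$$

Define $w_\pm$ by the equations $w_+\theta_+^j+w_-\theta_-^j=a_j$ for $j=1,2$. The two identities above extend these equations to $j=3,4$. Put

$$w_0=1-w_+-w_-,\qquad \zeta=a_5-w_+\theta_+^5-w_-\theta_-^5.$$

Every polynomial $P$ of degree at most five, with coefficient $P_5$ at $x^5$, then satisfies

$$v^{\mathrm T}P(R)v=w_0P(0)+w_+P(\theta_+)+w_-P(\theta_-)+\zeta P_5. \tag{10}$$

The choice $P=Q^2$ shows that $w_0\ge0$. Let $\omega=\theta_+-\theta_-$. The choices $P=x^j(x-\theta_\mp)^2$ give

$$\begin{aligned}M_0(s_\pm)&=\omega^2w_\pm+w_0\theta_\mp^2,& M_1(s_\pm)&=\omega^2w_\pm\theta_\pm,\\ M_2(s_\pm)&=\omega^2w_\pm\theta_\pm^2,& M_3(s_\pm)&=\omega^2w_\pm\theta_\pm^3+\zeta .\end{aligned} \tag{11}$$

Since $Rv$ and $R^2v$ are independent, $M_2(s_\pm)>0$. Hence $w_\pm>0$ and $M_1(s_+)>0>M_1(s_-)$. By (11), $M_1M_3-M_2^2=\zeta M_1$ at both vectors, so at least one of them satisfies (5).

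By (6) and (11),

$$D(s_\pm)=\theta_\pm^2+\frac{2\zeta}{M_1(s_\pm)}.$$

The term $\zeta$ therefore cancels in $J_++J_-$. With $A_j=w_+|\theta_+|^j+w_-|\theta_-|^j$, we have $A_2=\sigma^2$ and

$$J_++J_-=\omega^2(A_3-A_1A_2).$$

Next,

$$A_0A_3-A_1A_2=w_+w_-\,\omega\,(|\theta_+|-|\theta_-|)^2\ge0.$$

Also $A_0=1-w_0\le1$, so Hölder's inequality gives $A_3\ge\sigma^3$. It follows that $J_++J_-\ge\omega^2w_0A_3\ge\omega^2w_0\sigma^3$, and hence

$$|M_1(\hat s)|\,\big(D(\hat s)-\sigma^2\big)\ge\tfrac12\omega^2w_0\sigma^3\ge0. \tag{12}$$

This proves the first inequality in (9).

For the second, evaluate $\theta=M_2/M_1$ and $\alpha=M_3/M_2$ at $\hat s$. Then $D(\hat s)=2\theta\alpha-\theta^2$ and $|\alpha|\le\|R\|$. Thus $D(\hat s)\le\|R\|^2$ and $\sigma^2\le2|\theta|\,\|R\|$. From (11) and (12),

$$\frac{M_0(\hat s)}{|M_1(\hat s)|}\le\frac1{|\theta|}+\frac{w_0\omega^2}{|M_1(\hat s)|}\le\frac{2\|R\|}{\sigma^2}+\frac{2\|R\|^2}{\sigma^3}\le\frac{4\|R\|^2}{\sigma^3}.\qquad\square$$

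The first bound in (9) is sharp. If $R^2=I$, then $\sigma=1$ for every seed, while $D(s)=2\theta\alpha-\theta^2\le1$ for every admissible $s\in\mathbb R^n$.

A greedy choice of the seed now removes the hypothesis (3) from the contraction in [8].

**Theorem 2.2:** *Let $B\ne G$ be any symmetric matrices. Let $v$ be a coordinate vector maximizing $\|(B-G)v\|$, and let $\hat s=\hat s(B-G,v)$. Then*

$$\|SR1(G,B,\hat s)-G\|_F\le\sqrt{1-\tfrac1n}\;\|B-G\|_F .$$

*Repeating this update reaches $G$ after $\operatorname{rank}(B-G)$ steps.*

**Proof:** We have $\|Rv\|^2\ge\|R\|_F^2/n$, so (9) gives the contraction. The kernel of $R_{\hat s}$ contains $\ker R$ and the vector $\hat s\notin\ker R$. As the update has rank one, the rank drops by exactly one. □

We turn to the other Schatten norms. The next two lemmas give an obstruction to descent.

**Lemma 2.1:** *For $1\le p<\infty$ and every admissible $s$,*

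$$\|R_s\|_{(p)}^p\ge\|R\|_{(p)}^p-p\,\frac{s^{\mathrm T}R|R|^ps}{s^{\mathrm T}Rs}. \tag{13}$$

**Proof:** Work in an orthonormal eigenbasis of $R$, with eigenvalues $x_i$. By convexity of $|x|^p$, the left side is at least $\sum_i|(R_s)_{ii}|^p$. Here $(R_s)_{ii}=x_i-x_i^2s_i^2/M_1(s)$. The tangent inequality at $x_i$ gives

$$|(R_s)_{ii}|^p\ge|x_i|^p-p\,x_i|x_i|^ps_i^2/M_1(s),$$

which is trivial when $x_i=0$. Sum over $i$. □

**Lemma 2.2:** *Let $m\ge1$ and $1\le p<\infty$, with $p\notin\{2,4,\dots,2m-2\}$. There are a diagonal matrix $T$ with distinct nonzero diagonal entries and a unit vector $b$ with no zero entry such that*

$$s^{\mathrm T}Ts>0>s^{\mathrm T}T|T|^ps\qquad\text{for all } 0\ne s\in\mathcal K_m(T,b).$$

*The size of $T$ can be taken arbitrarily large.*

**Proof:** Let $z(x)=(1,x,\dots,x^{m-1})^{\mathrm T}$. In the space of pairs of symmetric $m\times m$ matrices, let $\mathcal C$ be the convex cone generated by

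$$\big(x\,z(x)z(x)^{\mathrm T},\ -x|x|^p\,z(x)z(x)^{\mathrm T}\big),\qquad x\ne0 .$$

Let $\mathcal O$ be the open convex cone of pairs of positive definite matrices. We claim that $\mathcal C$ meets $\mathcal O$.

If not, some nonzero pair $(Y_1,Y_2)$ defines a linear functional that is nonnegative on $\mathcal O$ and nonpositive on $\mathcal C$. Then $Y_1,Y_2\succeq0$. The polynomials $Q_i=z^{\mathrm T}Y_iz$ are nonnegative, have degree at most $2m-2$, and are not both zero. They satisfy

$$Q_1(x)\le|x|^pQ_2(x)\quad(x>0),\qquad Q_1(x)\ge|x|^pQ_2(x)\quad(x<0).$$

If either polynomial were zero, these inequalities would force the other to be zero. So both are nonzero, with even degrees and positive leading coefficients. Letting $x\to+\infty$ gives $\deg Q_1-\deg Q_2\le p$, and letting $x\to-\infty$ gives the reverse inequality. Thus $p$ is an even integer not exceeding $2m-2$, a contradiction.

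Hence some finite combination of the generators, with distinct nodes $x_i$ and weights $w_i>0$, lies in $\mathcal O$. Since $\mathcal O$ is an open cone, we may add any number of nodes with small weights and then normalize so that $\sum w_i=1$. Take $T=\operatorname{diag}(x_i)$ and $b_i=\sqrt{w_i}$. The two matrices of the combination represent the forms $T$ and $-T|T|^p$ on $b,Tb,\dots,T^{m-1}b$. □

**Theorem 2.3:** *Let $m\ge1$ and $1\le p\le\infty$. The following are equivalent.*

*(a) For every $n$, every symmetric $n\times n$ matrix $R$ and every $v$ with $Rv\ne0$, some admissible $s\in\mathcal K_m(R,v)$ satisfies $\|R_s\|_{(p)}\le\|R\|_{(p)}$.*

*(b) $m\ge2$ and $p\in\{2,4,\dots,2m-2,\infty\}$.*

*For $m\ge2$, a single direction, computable from $2m-1$ products, strictly lowers all the norms with $p=2,4,\dots,2m-2$.*

**Proof:** *Necessity.* If $m=1$, then (a) fails whenever $v^{\mathrm T}Rv=0$ and $Rv\neq0$. If $p$ is finite and not in the list, take $(R,v)=(T,b)$ from Lemma 2.2. By Lemma 2.1, every nonzero $s\in\mathcal K_m(R,v)$ strictly increases the norm.

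*Even $p$.* Put $\ell=m-1\ge1$. Let $C$ be the compression of $R$ to $\mathcal K_{2\ell+1}(R,v)$, which is obtained from $2\ell+1$ products. Then $C^jv=R^jv$ for $j\le2\ell$, and in particular $C\ne0$. After replacing $R$ by $-R$ if necessary, $C$ has at least one positive eigenvalue and at most $\ell$ negative ones.

Let $P$ be the monic polynomial whose roots are the negative eigenvalues of $C$, and set

$$s=P(R)v=P(C)v\in\mathcal K_m(R,v).$$

Since $R^js=C^js$ for $j\le\ell$, we have $M_j(s)=s^{\mathrm T}C^js$ for $j\le2\ell+1$. The vector $s$ has no component in the negative eigenspaces. Writing $C_+$ for the positive part of $C$, we obtain

$$M_j(s)=s^{\mathrm T}C_+^js,\qquad 1\le j\le2\ell+1.$$

The vector $v$ is cyclic for $C$, so it has a nonzero component in each eigenspace. Hence $M_1(s)>0$.

By expansion and cyclicity of the trace, $\operatorname{tr}R^j-\operatorname{tr}R_s^j$ is a polynomial, depending only on $j$, in the ratios $M_2/M_1,\dots,M_{j+1}/M_1$. For $1\le j\le2\ell$ it therefore equals $\operatorname{tr}C_+^j-\operatorname{tr}\big((C_+)_s\big)^j$. This number is positive, because $0\preceq(C_+)_s\preceq C_+$ and the two matrices differ. Even values of $j$ give the claim.

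*The case $p=\infty$.* Replacing $R$ by $-R$ if necessary, assume that $v^{\mathrm T}Rv\ge0$. Put $W=R+\|R\|I\succeq0$, $s=Wv$ and $y=Rv$. Then $Rs=Wy$ and

$$M_1(s)=y^{\mathrm T}Wy+\|R\|\big(\|y\|^2+\|R\|\,v^{\mathrm T}Rv\big)>y^{\mathrm T}Wy\ge0 .$$

The Cauchy–Schwarz inequality gives $Wyy^{\mathrm T}W\preceq(y^{\mathrm T}Wy)W\preceq M_1(s)W$. Hence $-\|R\|I\preceq R_s\preceq R$. □

The obstruction is not confined to Krylov directions. An *$N$-product rule* is a deterministic procedure that is given $n$, multiplies an unknown matrix $R$ by at most $N$ adaptively chosen vectors, and returns any vector $s$. We call it *$p$-monotone* if, for every $n$ and every nonsingular symmetric $R$, its output is admissible and $\|R_s\|_{(p)}\le\|R\|_{(p)}$.

**Theorem 2.4:** *Let $1\le p<\infty$. A $p$-monotone $N$-product rule exists if and only if $p$ is an even integer and $N\ge p+1$. In particular, the three products of Theorem 2.1 cannot be reduced to two.*

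**Proof:** Existence follows from Theorem 2.3 with $v=e_1$ and $m=p/2+1$. For the converse, we may assume that the rule makes exactly $N$ queries.

*Step 1: confining the queries.* Fix a pair $(T,b)$ from Lemma 2.2, to be specified later. Write $\mathcal K_j=\mathcal K_j(T,b)$ and put

$$A=T\otimes I_{N+1},\quad E_j=\mathcal K_j\otimes\operatorname{span}\{e_1,\dots,e_j\},\quad F_j=\mathcal K_{j+1}\otimes\operatorname{span}\{e_1,\dots,e_j\},$$

with $E_0=F_0=\{0\}$. Then $E_j+AE_j\subset F_j\subset E_{j+1}$. Count the output as query number $N+1$. We claim that there is an orthogonal $U$ such that, on $R=UAU^{\mathrm T}$, query $i$ lies in $UE_i$ for every $i\le N+1$.

Suppose that $U$ has this property for $i\le j$, where $j\le N$. Write the next query as $U(y'+y'')$ with $y'\in F_j$ and $y''\perp F_j$. Since $b\otimes e_{j+1}\perp F_j$, there is an orthogonal $O$ that fixes $F_j$ pointwise and maps $\|y''\|\,b\otimes e_{j+1}$ to $y''$. Replacing $U$ by $UO$ does not change the action of $R$ on $UE_j$. So the first $j$ answers and the first $j+1$ queries are unchanged, and query $j+1$ lies in $UOE_{j+1}$. Induction proves the claim.

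If $(T,b)$ is chosen for the order $m$, both sign conditions of Lemma 2.2 hold for $R$ on $U(\mathcal K_m\otimes\mathbb R^{N+1})$. By Lemma 2.1, every nonzero direction in this space strictly increases the norm.

*Step 2: $p$ is not an even integer.* Choose $m=N+1$. The output lies in the space just described, so the rule fails.

*Step 3: $p=2\ell$ and $N\le2\ell$.* We may assume that $N=2\ell$. Choose $m=\ell$, with $T$ of size at least $2\ell+1$. All $N$ queries lie in $V=U(\mathcal K_{2\ell}\otimes\mathbb R^{N+1})$. We may assume that the output $s$ is admissible for $R$.

Suppose that $s,Rs,\dots,R^\ell s$ all lie in $V$. Since $b,Tb,\dots,T^{2\ell}b$ are independent, comparing polynomial degrees in each block gives $s\in U(\mathcal K_\ell\otimes\mathbb R^{N+1})$. The rule then fails on $R$.

Otherwise let $j\le\ell$ be the least index with $R^js\notin V$. For any unit $w\perp V$, the matrix $R(c)=R+c\,ww^{\mathrm T}$ gives the same answers and thus the same output. It is nonsingular for all but at most one $c$.

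If $j=0$, choose $w$ not parallel to $Rs$ and with $w^{\mathrm T}s\ne0$. This is possible because $\dim V^\perp\ge2$. Then $R(c)s$ never vanishes, while $s^{\mathrm T}R(c)s$ has a zero $c_0$. The norm of $R(c)_s$ tends to infinity as $c\to c_0$, so the rule fails.

If $j\ge1$, put $y=R^js$ and choose $w$ with $w^{\mathrm T}y\ne0$. Then $s^{\mathrm T}R(c)s=M_1(s)$ and $R(c)^js=y$. Consequently

$$s^{\mathrm T}R(c)^{2\ell+1}s=y^{\mathrm T}R(c)^{2(\ell-j)+1}y .$$

This is a polynomial in $c$ of odd degree, with leading coefficient $(w^{\mathrm T}y)^2$. For large $|c|$ of a suitable sign, its sign is opposite to that of $M_1(s)$. By Lemma 2.1, the rule fails on $R(c)$. □

These counterexamples occur with positive definite $B$ and $G$: take $G=\tau I$ and $B=G+R$ with $\tau>\|R\|$.

## 3. Krylov SR1 algorithm with Trust Region

We now use Theorem 2.1 to solve (1). Throughout this section, $f$ is twice continuously differentiable and, for all $x,y$,

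$$\mu I\preceq\nabla^2f(x)\preceq LI,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|_F\le H\|x-y\|, \tag{14}$$

where $\mu>0$. We write $g_k=\nabla f(x_k)$ and $G_k=\nabla^2f(x_k)$.

**Algorithm: Krylov SR1 with Trust Region (KR-SR1-TR)**

**1. Initialization:** choose $x_0$, $\Delta_0>0$ and any symmetric $B_0$.

**2. Iteration:** for $k\ge0$, do the following.

2.1 Stop if $g_k=0$.

2.2 Let $d_k$ be a global minimizer of $q_k(d)=g_k^{\mathrm T}d+\frac12d^{\mathrm T}B_kd$ on $\|d\|\le\Delta_k$. Put $r_k=\|d_k\|$.

2.3 Call the iteration *successful* if $f(x_k)-f(x_k+d_k)\ge-\frac12q_k(d_k)$. In that case set $x_{k+1}=x_k+d_k$, and otherwise set $x_{k+1}=x_k$.

2.4 Halve the radius after an unsuccessful iteration. Double it after a successful iteration with $r_k=\Delta_k$. Otherwise keep it.

2.5 Put $\tilde R_k=B_k-G_{k+1}$. Choose a unit seed $v_k$ with $\sigma_k:=\|\tilde R_kv_k\|\ge\|\tilde R_kd_k\|/r_k$. Set $B_{k+1}=B_k$ if $\sigma_k=0$, and otherwise

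$$B_{k+1}=SR1\big(G_{k+1},B_k,\hat s(\tilde R_k,v_k)\big).$$

The seed $v_k=d_k/r_k$ is always allowed. With it, an iteration accesses the Hessian through at most three Hessian-vector products. A greedy version takes the best of $d_k/r_k,e_1,\dots,e_n$. The analysis covers both.

Let $\delta_k=f(x_k)-\min f$ and $R_k=B_k-G_k$. If the algorithm stops, all later $\delta_k$ are taken to be zero. The following constants appear only in the analysis:

$$\beta_0=2L+\|R_0\|_F+H\Delta_0+\frac{\|g_0\|}{\Delta_0},\quad \beta=2\beta_0+\frac{256H^2\delta_0}{\mu^2},\quad \chi=\frac\beta\mu\ge4,\quad K=\lceil129\chi^2\rceil .$$

We use two standard facts about the subproblem [16, Chapter 4]. First, $(B_k+\xi I)d_k=-g_k$ for some $\xi\ge0$, with $\xi=0$ if $r_k<\Delta_k$. Second, $d_k$ achieves at least the Cauchy decrease. Together they give

$$-q_k(d_k)\ge\tfrac12\max\Big\{-g_k^{\mathrm T}d_k,\ \ d_k^{\mathrm T}B_kd_k,\ \ \|g_k\|\min\big(\Delta_k,\|g_k\|/\|B_k\|\big)\Big\}. \tag{15}$$

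We also use $\|g_k\|^2\ge2\mu\delta_k$, which follows from strong convexity.

**Lemma 3.1:** *For all $k$, both $\|R_k\|_F$ and $\|\tilde R_k\|_F$ are at most $\beta$. The numbers $\varepsilon_k=\sigma_k+Hr_k$ satisfy $\sum_k\varepsilon_k^2\le4\beta^2$.*

**Proof:** Let $P_k=\sum_{j<k}\|x_{j+1}-x_j\|$ and $\beta_k=\beta_0+HP_k$. By (9) and (14),

$$\|R_{k+1}\|_F^2+\sigma_k^2\le\|\tilde R_k\|_F^2,\qquad\|\tilde R_k\|_F\le\|R_k\|_F+H\|x_{k+1}-x_k\|.$$

Induction and the triangle inequality give

$$\Big(\|R_k\|_F^2+\sum_{j<k}\sigma_j^2\Big)^{1/2}\le\|R_0\|_F+HP_k. \tag{16}$$

In particular $L+\|B_k\|\le\beta_k$, so the model error at $d_k$ is at most $\beta_k\Delta_k^2/2$. By (15), iteration $k$ is successful whenever $\Delta_k\le\|g_k\|/(2\beta_k)$. Since $\delta_k$ is nonincreasing and $\beta_k$ is nondecreasing, induction gives $\Delta_k\ge\sqrt{2\mu\delta_k}/(4\beta_k)$.

At a successful iteration $f$ decreases, so strong convexity gives $-g_k^{\mathrm T}d_k\ge\mu r_k^2/2$. Using (15) twice, we obtain

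$$\delta_k-\delta_{k+1}\ge\frac{\mu r_k^2}8,\qquad\delta_k-\delta_{k+1}\ge\frac{\mu\delta_k}{8\beta_k}. \tag{17}$$

The geometric mean of these inequalities yields

$$r_k\le\frac{8\sqrt{\beta_k}}{\mu}\,\frac{\delta_k-\delta_{k+1}}{\sqrt{\delta_k}}\le\frac{16\sqrt{\beta_k}}\mu\big(\sqrt{\delta_k}-\sqrt{\delta_{k+1}}\big).$$

Summing over the successful iterations,

$$HP_k\le\frac{16H\sqrt{\beta_k\delta_0}}{\mu}\le\frac{\beta_k}2+\frac{128H^2\delta_0}{\mu^2}.$$

Hence $\beta_k\le\beta$. With (16), this proves the matrix bounds and $\sum\sigma_k^2\le\beta^2$.

By (17), the sum of $r_k^2$ over successful iterations is at most $8\delta_0/\mu$. The difference $\Delta_{k+1}^2-\Delta_k^2$ is at most $3r_k^2$ at a successful iteration and at most $-\frac34r_k^2$ at an unsuccessful one. Therefore

$$H^2\sum_kr_k^2\le H^2\Big(\frac43\Delta_0^2+\frac{40\delta_0}\mu\Big)\le\frac{\beta^2}3+\frac{40\beta\mu}{256}\le\beta^2 .$$

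The triangle inequality in $\ell_2$ completes the proof. □

Call iteration $k$ *regular* if $\varepsilon_k\le\mu/4$ and $r_k<\Delta_k$.

**Lemma 3.2:** *At most $K$ iterations are not regular. A regular iteration is successful and satisfies*

$$r_k^2\le\frac{4\delta_k}\mu,\qquad\delta_{k+1}\le\frac{2\varepsilon_k^2}{\mu^2}\,\delta_k. \tag{18}$$

**Proof:** The point $x_{k+1}$ is an endpoint of the segment $[x_k,x_k+d_k]$. Hence every $y$ on this segment satisfies

$$\|(B_k-\nabla^2f(y))d_k\|\le\varepsilon_kr_k.$$

Suppose that $\varepsilon_k\le\mu/4$. Then the model error is at most $\mu r_k^2/8$, while (15) gives $-q_k(d_k)\ge3\mu r_k^2/8$. So the iteration is successful and $\delta_k-\delta_{k+1}\ge\mu r_k^2/4$. If also $r_k<\Delta_k$, then $B_kd_k=-g_k$, and so $\|g_{k+1}\|\le\varepsilon_kr_k$. This proves (18).

By Lemma 3.1, at most $64\chi^2$ iterations have $\varepsilon_k>\mu/4$. Thus the radius is halved at most $64\chi^2$ times. Just after a doubling, (17) gives

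$$\Delta_{k+1}=2r_k\le4\|g_0\|/\mu\le2\chi\Delta_0.$$

So there are at most $64\chi^2+\log_2(2\chi)$ doublings. An iteration that is not regular has $\varepsilon_k>\mu/4$ or doubles the radius, and $128\chi^2+\log_2(2\chi)\le K$. □

**Theorem 3.1:** *Under (14), for every $x_0$, every $\Delta_0>0$ and every symmetric $B_0$, the algorithm KR-SR1-TR satisfies*

$$\delta_{K+k}\le\Big(\frac{8\chi^2}k\Big)^k\delta_0,\qquad k\ge1. \tag{19}$$

**Proof:** At least $k$ of the first $K+k$ iterations are regular, and no iteration increases $f$. Multiply (18) over $k$ regular iterations. Then apply the arithmetic-geometric mean inequality and Lemma 3.1. □

Global bounds of this form are known for other methods, for example in [7,17]. Here the bound follows from (9) by the bounded deterioration argument of [9]. Because the update is an exact SR1 step, it also lowers the rank of the error, and this gives a faster final rate. Passing from finite termination to a multistep rate is a classical idea, used by Gay [18] for Broyden's method.

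**Theorem 3.2:** *Under the assumptions of Theorem 3.1, for every integer $t\ge0$,*

$$\delta_{(n+1)(2K+t)}\le\exp\big(-(4/3)^t\big)\,\delta_0. \tag{20}$$

**Proof:** Let $V_i(X)$ be the product of the $i$ largest singular values of $X$, with $V_0=1$ and $V_{n+1}=0$. For $1\le i\le n$, this is the spectral norm of the matrix of $i\times i$ minors. We first show that every admissible $s$ satisfies

$$\frac{|s^{\mathrm T}Rs|}{\|s\|^2}\,V_i(R_s)\le V_{i+1}(R),\qquad0\le i\le n. \tag{21}$$

Take an orthonormal basis starting with $s/\|s\|$. Then $R_s=0\oplus S$, where $S$ is the Schur complement of the entry $R_{11}$. Each $i\times i$ minor of $S$, multiplied by $R_{11}$, equals the minor of $R$ obtained by adjoining the first row and column. A submatrix has no larger spectral norm than the whole matrix, which gives (21) for $i<n$. For $i=n$, both sides vanish.

Now put $u_k=\delta_k/\delta_0$, and suppose that iterations $k,\dots,k+n$ are all regular. Let $h=\sqrt{u_k}/8\le1$. By (18) and $H^2\delta_0\le\beta\mu^2/256$, each $j$ in this block satisfies

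$$\|\tilde R_j-R_j\|\le Hr_j\le\beta h.$$

Let $c_j=(\sigma_j/\beta)^3/4\le1/4$. Combining (9), (21), Lemma 3.1 and Weyl's inequality for singular values gives

$$c_jV_i(R_{j+1}/\beta)\le V_{i+1}(\tilde R_j/\beta)\le V_{i+1}(R_j/\beta)+nh.$$

This also holds when $\sigma_j=0$. Define

$$y_l=V_{n+1-l}(R_{k+l}/\beta)\prod_{j=k}^{k+l-1}c_j,\qquad0\le l\le n+1.$$

Then $y_0=0$ and $y_{l+1}\le y_l+4^{-l}nh$. Hence $\prod_{j=k}^{k+n}c_j\le4nh/3\le2^{n+1}h$, that is,

$$\prod_{j=k}^{k+n}\frac{\sigma_j}{\beta}\le2^{n+1}h^{1/3}.$$

Since $\varepsilon_j/\beta\le\sigma_j/\beta+h$ and $\sigma_j\le\beta$, expanding the product gives

$$\prod_{j=k}^{k+n}\frac{\varepsilon_j}\beta\le2^{n+1}h^{1/3}+2^{n+1}h\le2^{n+2}h^{1/3}.$$

By (18), $u_{k+n+1}\le(8\chi^2)^{n+1}u_k^{4/3}$. With $\Gamma=(8\chi^2)^{3(n+1)}$, this reads

$$\Gamma u_{k+n+1}\le(\Gamma u_k)^{4/3}. \tag{22}$$

Theorem 3.1 gives $u_{(n+1)K}\le e^{-nK}$. Also $1+\ln\Gamma\le1+6n\chi^2\le nK$. Thus $\Gamma u_{(n+1)K}\le e^{-1}$. Split the following iterations into $K+t$ blocks of length $n+1$. By Lemma 3.2, at least $t$ blocks contain only regular iterations. Apply (22) on these blocks and the monotonicity of $u_k$ on the others. □

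For large $k$, the bound (20) is smaller than every bound of the form $\exp(-ck^2)$, which is the form of the rates in [3,4,5]. We make no claim that its starting index is optimal.

## 4. Numerical examples

The following two examples can be checked by hand. We report no timing experiments.

The first illustrates Theorem 2.1. Let

$$R=\begin{pmatrix}0&3&0\\3&0&4\\0&4&1\end{pmatrix},\qquad\|R\|_F^2=51.$$

The only admissible coordinate direction is $e_3$. For the seed $v=e_1$ we have $\sigma=3$, $Q(x)=x^2-25$ and $\zeta=144$.

**Table 1.** One SR1 step on an indefinite error.

| Direction $s$ | $M_1$ | $M_2$ | $M_3$ | Test (5) | $\lVert R_s\rVert_F^2$ |
|---|---|---|---|---|---|
| $e_3$ | 1 | 17 | 33 | fails | 274 |
| $s_-=(-5,3,0)^{\mathrm T}$ | −90 | 450 | −2106 | fails | 29.2 |
| $\hat s=s_+=(5,3,0)^{\mathrm T}$ | 90 | 450 | 2394 | holds | 22.8 |

The coordinate step multiplies the squared error by more than five. The direction $\hat s$ brings it below the guaranteed value $51-9=42$.

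The second example illustrates Lemma 2.2 for $p=1$ and $m=2$. Let $R=\operatorname{diag}(1,-4,200,-10^4)$, and let $v$ have squared entries $2,\ 1/4,\ 1.25\cdot10^{-5},\ 10^{-11}$. In the basis $v,Rv$, the forms $R$ and $R|R|$ have the matrices

$$\begin{pmatrix}1.0024999&6.501\\6.501&76\end{pmatrix}\succ0,\qquad\begin{pmatrix}-1.501&128\\128&-80062\end{pmatrix}\prec0 .$$

The vector $v$ passes (5), so it lowers the Frobenius norm. By Lemma 2.1, every nonzero direction in the same plane strictly raises the trace norm.

## 5. Conclusion

The condition $B\succeq G$ is not needed for Frobenius descent of the exact SR1 update. One Krylov step beyond the seed gives the sharp decrease and a controlled denominator, at the optimal deterministic cost of three products. Under (14), this yields an uncorrected Trust Region method with explicit global rates. The Frobenius measure used in [8] is essential here: among Schatten norms with finite $p$, it is the only one for which the plane $\operatorname{span}\{v,Rv\}$ always suffices.

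Two questions remain open. For even $p\ge4$ we prove strict descent but do not determine the best guaranteed decrease. Theorem 2.4 also leaves open the cost of randomized rules.
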